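# The number of passes needed to fit a VARMA model from quadratic statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paulin and Elvira (2026) fit vector autoregressive moving-average (VARMA) models from one pre-computed set of second moments, and prove a near-parametric rate on compact parameter sets. We determine how far any scheme of this kind can go when moving-average roots may approach the unit circle. A procedure makes $R$ passes over a series of length $T$. Before each pass it chooses arbitrary polynomials of degree at most two in the data, and it receives their rounded values, $M$ bits in total. This covers sample autocovariances, Gaussian likelihoods and their derivatives. We consider Gaussian VARMA$(p,q)$ models of fixed orders and fixed dimension $d$, with $qd\ge2$, bounded coefficients, well-conditioned innovations and autoregressive roots away from the unit circle. Once $M\gtrsim R\log^2T$, the minimax excess forecast error is $T^{-1+\beta}$ up to factors polynomial in $M+\log T$, and we find the exponent $\beta$ for every $R$. For one pass the rate is $T^{-1/(4\lfloor qd/2\rfloor)}$. With polylogarithmically many bits, $(1+o(1))\log_2\log T$ passes are necessary and sufficient for the parametric rate up to logarithms. The bounds count passes and bits, and leave the computation between passes unrestricted.

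**Keywords:** VARMA, sufficient statistics, minimax lower bounds, adaptivity, sketching, moving-average unit roots

## 1 Introduction

The Gaussian likelihood of a VARMA model depends on the whole series, so an iterative fit reads the data many times. Paulin and Elvira (2026) read it once. They store the second moments up to a lag $m$ and minimize a truncated loss that depends on nothing else. With $m\asymp\log T$, the minimizer recovers the infinite-VAR coefficients with squared error $O(\log T/T)$.

That guarantee holds on a compact parameter set, and its constants deteriorate as roots approach the unit circle. Yet such roots are a main reason to include a moving-average term. Over-differencing produces them, and Paulin and Elvira attribute their gains on retail data to this effect. One might hope to remove the restriction with a better summary, built for instance from tapers, filter banks, random projections or likelihood values on a grid.

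We show that no small summary made of rounded quadratic statistics does so when $qd\ge2$, and we find what each further pass buys. Table 1 gives the resulting rates. For a scalar MA(2), one pass yields $T^{-1/4}$ and two yield $T^{-5/8}$. For a VARMA(1,1) in dimension ten, one pass yields only $T^{-1/20}$.

**Table 1.** Minimax excess forecast error under Assumption 1, up to factors polynomial in $M+\log T$, when $M\gtrsim R\log^2T$.

| $qd$ | $R=1$ | $R=2$ | $R=3$ | $R=4$ |
|---|---|---|---|---|
| 2, 3 | $T^{-1/4}$ | $T^{-5/8}$ | $T^{-13/16}$ | $T^{-29/32}$ |
| 4, 5 | $T^{-1/8}$ | $T^{-3/8}$ | $T^{-11/16}$ | $T^{-27/32}$ |
| 6, 7 | $T^{-1/12}$ | $T^{-13/48}$ | $T^{-23/48}$ | $T^{-71/96}$ |

**Contributions.** For the model class of Assumption 1, we prove:

(i) A lower bound for every procedure that sees the data through adaptively chosen, rounded quadratic statistics.

(ii) An upper bound with the same exponent for every number of passes. It uses a bounded number of lagged second moments from each of $O(\log T)$ prefiltered copies of the series per pass.

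(iii) The number of passes needed for a near-parametric rate with polylogarithmically many bits, up to an additive constant.

Section 2 fixes notation and reviews earlier work. Section 3 defines the procedures, and Section 4 states the results. Appendix A proves the estimate for a single pass, Appendix B the lower bounds, and Appendix C the upper bound.

## 2 Background

### 2.1 VARMA models and forecast error

We observe $Z_1,\dots,Z_T\in\mathbb R^d$ from the stationary solution of
$$\Phi(B)Z_t=\Theta(B)\varepsilon_t,\qquad \varepsilon_t\overset{\rm iid}{\sim}N(0,\Sigma).$$
Here $B$ is the backshift operator, and $\Phi,\Theta$ are real matrix polynomials of degrees at most $p,q$ with $\Phi(0)=\Theta(0)=I$. We refer to a model by its spectral density $f=\Phi^{-1}\Theta\Sigma\Theta^*\Phi^{-*}$, a function of $z=e^{i\omega}$.

Integrals over the circle use the normalized measure. We write $\|\cdot\|$ for the operator norm, $\|H\|_\infty=\sup_{|z|=1}\|H(z)\|$ and $\|H\|_2^2=\int\|H\|_F^2$.

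The optimal forecast has error filter $A=\Theta^{-1}\Phi=I-\sum_{j\ge1}\Pi_jz^j$. A forecast with summable coefficients $\hat\Pi_j$ has error filter $\hat A=I-\sum_{j\ge1}\hat\Pi_jz^j$. Its excess one-step mean squared error on an independent copy of the process is
$$\mathcal E(\hat A,f)=\int\operatorname{tr}\bigl[(\hat A-A)f(\hat A-A)^*\bigr].$$
Forecasts may use infinitely many lags, so our lower bounds do not come from truncating the predictor. Since $\mathcal E\le\|f\|_\infty\sum_j\|\hat\Pi_j-\Pi_j\|_F^2$, they also apply to the squared loss of Paulin and Elvira.

### 2.2 Estimation from summaries

It is classical that a fixed number of sample autocovariances is inefficient for moving-average parameters (Whittle, 1953; Walker, 1961; Porat and Friedlander, 1986). At a fixed invertible, identified model, efficiency is restored by using more lags (Durbin, 1959) or by a fixed number of regression stages (Hannan and Rissanen, 1982). These results concern particular statistics and are pointwise in the parameter.

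For linear systems with long memory, small fixed filter banks suffice when the relevant eigenvalues are real (Hazan et al., 2017; Rashidinejad et al., 2020). Lee (2020) obtains near-parametric rates without that restriction for systems with observed inputs and no process noise, using a number of lags proportional to the memory. We know of no earlier lower bound for VARMA models that covers arbitrary quadratic summaries or several passes.

### 2.3 Adaptivity and the tools we use

The closest trade-offs are in sparse recovery from adaptive linear measurements, where doubly logarithmic complexities also appear (Indyk et al., 2011; Price and Woodruff, 2013; Kamath and Price, 2019).

Our proofs adapt several known ideas. Splitting quadratic forms into a few linear forms and a remainder with small eigenvalues comes from work on polynomial threshold functions (De et al., 2014). Comparing laws by localized Gaussian integration by parts is standard in Malliavin calculus (Nourdin et al., 2013; Bally and Caramellino, 2014). We need versions of both whose losses are only polynomial in the number of statistics, and we prove them below.

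Exponents of the form $1/(4j+2)$ also arise from colliding components in finite mixtures (Heinrich and Kahn, 2018). The prefilters in our upper bound are Laguerre filters (Wahlberg, 1991).

## 3 Multi-pass procedures

**Definition 1 ($(R,M)$-procedure).** A *query* consists of a real polynomial $P$ of degree at most two in the entries of $Z_{1:T}$, together with a partition of $\mathbb R$ into at most $2^s$ intervals, $s\in\mathbb N$. Its answer is the interval containing $P(Z_{1:T})$, and it costs $s\ge1$ bits. A *pass* submits a list of queries, which may depend in any way on the answers from earlier passes. An *$(R,M)$-procedure* is a deterministic rule that makes at most $R$ passes, spends at most $M$ bits on every run, and outputs a filter $\hat A$ as a function of the answers.

Any floating-point format is an admissible rounding. The statistics $(S_0,S_1,S_2)$ of Paulin and Elvira form one pass. The exact, conditional and Whittle log-likelihoods at a given parameter are quadratic in the data, as are their derivatives in the parameter. Hence each gradient, Newton or EM step is a pass, and so is a parallel batch of such evaluations.

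## 4 Statistical limits

### 4.1 The minimax rate

**Assumption 1.** The integers $d,q\ge1$ and $p\ge0$ are fixed, with $n:=qd\ge2$. Put $r:=\lfloor n/2\rfloor$. The constant $\kappa$ is fixed and sufficiently large in terms of $(d,q)$. The class $\mathcal V$ consists of the Gaussian VARMA$(p,q)$ models such that:

(i) $\det\Theta(z)\ne0$ for $|z|\le1$;

(ii) $\det\Phi(z)\neq0$ for $|z|\le1+1/\kappa$;

(iii) $\|\Phi\|_\infty$, $\|\Theta\|_\infty$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are at most $\kappa$.

Unless stated otherwise, $c$, $C$ and $T_0$ are positive constants depending only on $(d,p,q,\kappa)$, and may change from line to line. Let
$$\mathcal R(T,R,M):=\inf\,\sup_{f\in\mathcal V}\mathbb E_f\,\mathcal E(\hat A,f),$$
where the infimum is over $(R,M)$-procedures. Define
$$\beta_r(R):=\max\Bigl\{\Bigl(1-\frac1{4j_R}\Bigr)\prod_{i=1}^{R-1}\Bigl(1-\frac1{4j_i+2}\Bigr)\ :\ j_i\in\mathbb Z_{\ge0},\ j_R\ge1,\ \sum_{i=1}^Rj_i=r\Bigr\}.\tag{1}$$

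**Theorem 2 (Minimax rate with $R$ passes).** Let Assumption 1 hold, and let $T\ge T_0$ and $1\le R\le M$.

(i) We have
$$\mathcal R(T,R,M)\ge(M+\log T)^{-C}\,T^{-1+\beta_r(R)}.$$
This bound already holds over the models in $\mathcal V$ with $\Phi=I$.

(ii) If $M\ge CR\log^2T$, then
$$\mathcal R(T,R,M)\le(\log T)^{C}\,T^{-1+\beta_r(R)}.$$

The constants do not depend on $R$. The exponent has the closed forms
$$\beta_r(1)=1-\frac1{4r},\qquad \beta_r(R)=\frac34\Bigl(\frac53\Bigr)^{r-1}2^{1-R}\quad(R\ge r).$$
To see the second, start from $j=(0,\dots,0,1)$ and add $r-1$ units. Each unit multiplies the product by at most $5/3$, with equality when it is placed in an empty position. In particular $\beta_r(R)\asymp2^{-R}$, and substitution in Theorem 2 gives the following.

**Corollary 3 (Number of passes).** Under Assumption 1, as $T\to\infty$:

(i) If $C\log^2T\le M\le T^{o(1)}$, then $\mathcal R(T,1,M)=T^{-1/(4r)+o(1)}$.

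(ii) For fixed $R$, risk $T^{-1+o(1)}$ requires $M\ge T^{c_R}$ for some $c_R>0$.

(iii) Put $R_T=\log_2(\log T/\log\log T)$. For every $a\ge1$ there is $C_a$ such that $\mathcal R(T,R,\log^aT)\le(\log^aT)/T$ implies $R\ge R_T-C_a$. Conversely, $\mathcal R(T,\lceil R_T\rceil,\log^3T)\le(\log^CT)/T$.

The same construction shows what happens on compact sets close to the boundary.

**Proposition 4 (One pass with an invertibility margin).** Let Assumption 1 hold, with $T\ge T_0$ and $T^{-1/(4r)}\le\delta\le c$. Over the models in $\mathcal V$ whose moving-average roots have modulus at least $1+\delta$, every $(1,M)$-procedure has worst-case risk at least
$$(M+\log T)^{-C}\,\frac{\delta^{1-4r}}{T}.$$

Thus a one-pass guarantee of order $1/T$ must pay a power of $1/\delta$, either in its constant or in $M+\log T$.

### 4.2 What a single pass can see

Two Gaussian laws can be easy to distinguish even when their covariances are close in Frobenius norm, because they may differ in directions of tiny variance. A moving-average root near the unit circle creates such directions. The next result says that a few quadratic statistics cannot exploit them unless their location is known in advance.

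**Proposition 5 (One pass).** Let $\Lambda$ be an integer, sufficiently large in terms of $r$, and put $\sigma=e^{-\Lambda^2}$. Let $Y$ be a symmetric $N\times N$ matrix, and define $D_b=\min(1,|Y-b|)^{2r}$ by spectral calculus. For $k=1,\dots,K$, with $K\le\Lambda$, let $P_k(v)=v^\top Q_kv+l_k^\top v$, where $Q_k$ is symmetric and $\|Q_k\|_F\le\Lambda$. Write $\mathbb P_\Gamma$ for the law of $(P_k(v)+\sigma\zeta_k)_{k\le K}$, where $v\sim N(0,\Gamma)$ and $\zeta\sim N(0,I_K)$ are independent.

There is a set $\mathcal B\subset[0,1]$ of measure at most $1/\Lambda$ with the following property. If $b\in[0,1]\setminus\mathcal B$ and
$$\Lambda^{-1}D_b\preceq\Gamma\preceq I,\qquad\Gamma'\succeq0,\qquad\|\Gamma-\Gamma'\|_F\le\Lambda^{-C_1},$$
then every Borel set $S$ satisfies
$$\mathbb P_{\Gamma'}(S)\ge(1-\Lambda^{-1})\,\mathbb P_\Gamma(S)-2e^{-\Lambda}.$$
The constant $C_1$ depends only on $r$.

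The additive error is exponentially small, so it can be summed over all $2^M$ transcripts. This is what lets us treat adaptive procedures.

Informally, the exponent (1) arises as follows. Suppose $k$ roots are known to lie in a frequency band of width $w$. There, $\det f$ resembles a nonnegative polynomial of degree $2k$, and a pass estimates its rescaled coefficients to accuracy $(Tw)^{-1/2}$. A subcluster of $k-j$ roots lies near a zero of a derivative of degree $2j+1$, so it is located within a band of width $w'$ with $Tw'=(Tw)^{1-1/(4j+2)}$. An adversary can therefore slow the search by giving up $j$ roots. In the last pass the distance of the remaining roots from the circle must be estimated, which gives the factor $1-1/(4j_R)$. Only $r$ roots can hide at a common unknown frequency, since non-real roots come in conjugate pairs.

**Remark 6 (Scope).** The exponent of $T$ is sharp, but the powers of $M$ and $\log T$ are not. The theorem does not cover unrounded answers or non-quadratic statistics, such as the cepstral coefficients of Zhu and Zorzi (2026). A recursive estimator that changes its filter during a scan makes many passes in the sense of Definition 1. The procedure in part (ii) solves a non-convex feasibility problem after each pass, and we make no claim about the cost of doing so.

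## Conclusion

When $qd\ge2$, the near-parametric guarantee of Paulin and Elvira cannot be extended to the boundary of the invertible region by any one-pass summary of $T^{o(1)}$ bits of quadratic statistics. Recomputing short-lag statistics on prefiltered data does extend it, in forecast loss and over the class of Assumption 1. With polylogarithmically many bits, about $\log_2\log T$ passes are necessary and sufficient. The exact trade-off when $M$ is a power of $T$ is not determined here.

## References

- V. Bally and L. Caramellino. On the distances between probability density functions. *Electron. J. Probab.*, 19, 2014.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8, 2001.
- A. De, I. Diakonikolas and R. Servedio. Deterministic approximate counting for juntas of degree-2 polynomial threshold functions. *CCC*, 2014.
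- J. Durbin. Efficient estimation of parameters in moving-average models. *Biometrika*, 46, 1959.
- I. Gohberg, P. Lancaster and L. Rodman. *Matrix Polynomials*. Academic Press, 1982.
- E. J. Hannan. *Multiple Time Series*. Wiley, 1970.
- E. J. Hannan and J. Rissanen. Recursive estimation of mixed autoregressive-moving average order. *Biometrika*, 69, 1982.
- E. Hazan, K. Singh and C. Zhang. Learning linear dynamical systems via spectral filtering. *NeurIPS*, 2017.
- P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, 46, 2018.
- P. Indyk, E. Price and D. Woodruff. On the power of adaptivity in sparse recovery. *FOCS*, 2011.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- A. Kamath and E. Price. Adaptive sparse recovery with limited adaptivity. *SODA*, 2019.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28, 2000.
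- H. Lee. Improved rates for prediction and identification of partially observed linear dynamical systems. arXiv:2011.10006, 2020.
- I. Nourdin, D. Nualart and G. Poly. Absolute continuity and convergence of densities for random vectors on Wiener chaos. *Electron. J. Probab.*, 18, 2013.
- D. Paulin and V. Elvira. Scalable estimation of VARMA models. arXiv:2608.06340, 2026.
- B. Porat and B. Friedlander. Bounds on the accuracy of Gaussian ARMA parameter estimation methods based on sample covariances. *IEEE Trans. Automat. Control*, 31, 1986.
- E. Price and D. Woodruff. Lower bounds for adaptive sparse recovery. *SODA*, 2013.
- P. Rashidinejad, J. Jiao and S. Russell. SLIP: Learning to predict in unknown dynamical systems with long-term memory. *NeurIPS*, 2020.
- B. Wahlberg. System identification using Laguerre models. *IEEE Trans. Automat. Control*, 36, 1991.
- A. M. Walker. Large-sample estimation of parameters for moving-average models. *Biometrika*, 48, 1961.
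- P. Whittle. Estimation and information in stationary time series. *Ark. Mat.*, 2, 1953.
- B. Zhu and M. Zorzi. On the spectral estimation of VARMA processes. arXiv:2611.13973, 2026.

## Appendix A. Proof of Proposition 5

Auxiliary notation is local to each appendix.

### A.1 Preliminaries

Let $\xi$ be a standard Gaussian vector. We use three published facts.

- **(F1)** If $\Xi$ is a polynomial map of degree at most two and $t\ge2$, then $\mathbb P\bigl(|\Xi(\xi)|>et\,(\mathbb E|\Xi|^2)^{1/2}\bigr)\le e^{-t}$. This follows from hypercontractivity (Janson, 1997, Chapter 5) and Markov's inequality.
- **(F2)** Positive semidefinite matrices satisfy $\|\Gamma^{1/2}-\Gamma'^{1/2}\|^2\le\|\Gamma-\Gamma'\|$ (Bhatia, 1997, Chapter X).
- **(F3)** A nonzero real polynomial $P$ of degree at most two satisfies $\mathbb P\bigl(|P(\xi)|\le t\,(\mathbb EP^2)^{1/2}\bigr)\le Ct^{1/2}$, with $C$ absolute (Carbery and Wright, 2001).

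For a map $F$ with Jacobian $DF$, write $s(F)=\min_{|y|=1}|DF^\top y|$.

**Lemma 7 (Comparison of quadratic maps).** There is an absolute constant $C_0$ with the following property. Let $F,G:\mathbb R^N\to\mathbb R^k$ be polynomial maps of degree at most two, and let $L\ge\max(2,k)$. If $\mathbb E\|DF\|_F^2\le L^2$ and $\mathbb E|F-G|^2\le L^{-2C_0}$, then every Borel set $S$ satisfies
$$\mathbb P(G\in S)\ge(1-L^{-1})\,\mathbb P(F\in S)-\mathbb P\bigl(s(F)<L^{-1}\bigr)-e^{-L}.$$

*Proof.* Constants in this proof are absolute and do not depend on $C_0$. Put $U=G-F$, $\eta=L^{-C_0}$ and $\mathsf N=\xi\cdot\nabla-\Delta$. The operator $\mathsf N$ multiplies the Hermite component of degree $j$ by $j$. Hence
$$\Xi=\bigl(DF/L,\ \mathsf NF/L,\ U/\eta,\ DU/\eta,\ \mathsf NU/\eta\bigr)$$
satisfies $\mathbb E|\Xi|^2\le10$. The constant second derivatives satisfy $\|D^2F\|_F\le L$ and $\|D^2U\|_F\le2\eta$.

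Let $\chi=\chi_1(|\Xi|/9L)\,\chi_2(Ls(F))$. Here $\chi_1$ falls linearly from 1 to 0 on $[1,2]$, $\chi_2$ rises linearly from 0 to 1 on $[1/2,1]$, and both are constant on either side. By (F1),
$$\pi:=\mathbb P(\chi<1)\le\mathbb P\bigl(s(F)<L^{-1}\bigr)+e^{-L}.$$
Since $D\mathsf NF=2DF-\mathbb E\,DF$, and likewise for $U$, we have $|\nabla\chi|\le L^C$.

Put $F_t=F+tU$ for $t\in[0,1]$. If $C_0$ is large, then $s(F_t)\ge1/(4L)$ on the support of $\chi$. On that set define
$$y=(DF_t\,DF_t^\top)^{-1}U,\qquad w=DF_t^\top y.$$
Then $DF_t\,w=U$, and $|y|$, $\|Dy\|$ and $|w|$ are at most $L^C\eta$. The Gaussian divergence of $w$ is
$$\xi\cdot w-\operatorname{div}w=y\cdot\mathsf NF_t-\operatorname{tr}(Dy\,DF_t^\top).$$
The trace is that of a $k\times k$ matrix, so this is also at most $L^C\eta$ in absolute value.

Let $\varphi$ be smooth and compactly supported with $0\le\varphi\le1$, and put $u(t)=\mathbb E[\chi\,\varphi(F_t)]$. Gaussian integration by parts gives
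$$u'(t)=\mathbb E\bigl[\chi\,w\cdot\nabla(\varphi\circ F_t)\bigr]=\mathbb E\bigl[\varphi(F_t)\{\chi(\xi\cdot w-\operatorname{div}w)-w\cdot\nabla\chi\}\bigr].$$
The gradient of $\chi$ vanishes almost everywhere on $\{\chi=1\}$. So $u'\ge-(u+\pi)/L$ when $C_0$ is large. Therefore
$$\mathbb E\varphi(G)+\pi\ge u(1)+\pi\ge e^{-1/L}(u(0)+\pi)\ge e^{-1/L}\,\mathbb E\varphi(F).$$
Finally, approximate $1_S$ in $L^1$ of the sum of the two laws. ∎

### A.2 The main argument

Constants here depend only on $r$. Put $\mu=\Lambda^{-10r-1}$ and $\tau=\mu^2\Lambda^{-6}$. Cut $[0,1)$ into $\Lambda^3$ equal cells. Let $E_j$ be the spectral projection of $Y$ on the $j$th cell, and let $E_0=I-\sum_{j\ge1}E_j$.

*Step 1 (revealing a few linear forms).* For $\alpha\in\mathbb R^K$ put $Q_\alpha=\sum_k\alpha_kQ_k$. Given a subspace $\mathcal L$, let $J$ be the projection onto $\mathcal L^\perp$ and set
$$\|\alpha\|_{\mathcal L}^2=\|JQ_\alpha\|_F^2+\sigma^2|\alpha|^2.$$
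Start with $\mathcal L$ spanned by all the vectors $E_jl_k$. Suppose some $\alpha$ and some unit vector $u\in\mathcal L^\perp$ satisfy $|Q_\alpha u|^2>\tau\|\alpha\|_{\mathcal L}^2$. Then add all the vectors $E_ju$ to $\mathcal L$, and repeat.

A step does not increase the quadratic form $\|\cdot\|_{\mathcal L}^2$, and multiplies its value at $\alpha$ by at most $1-\tau$. It therefore multiplies the determinant of the form by at most $1-\tau$. That determinant stays in $[\sigma^{2K},(\Lambda^2+1)^K]$, so there are at most $3\Lambda^3/\tau$ steps. At the end, $J$ commutes with every $E_j$, and
$$\dim\mathcal L\le\Lambda^C,\qquad\|JQ_\alpha\|^2\le\tau\|\alpha\|_{\mathcal L}^2\quad\text{for all }\alpha.\tag{2}$$

*Step 2 (the exceptional set).* Let $\alpha^1,\dots,\alpha^K$ be orthonormal for $\|\cdot\|_{\mathcal L}$. Put $h=1/(4\Lambda^2(1+\dim\mathcal L))$, and let $E_{b,h}$ be the spectral projection of $Y$ on $[b-h,b+h]$. Place $b$ in $\mathcal B$ if one of the following holds:

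- $b$ is within $\Lambda^{-5}$ of an endpoint of a cell;
- the projection $E$ of its cell satisfies $\sum_k(\|EJQ_{\alpha^k}\|_F^2+\|JQ_{\alpha^k}E\|_F^2)>1/2$;
- $\operatorname{tr}(E_{b,h}(I-J))>1/2$.

The sums in the second condition add up to at most $2K$ over all cells. The trace in the third has integral at most $2h\dim\mathcal L$ over $b$. So the three sets have measures at most $2\Lambda^{-2}$, $4\Lambda^{-2}$ and $\Lambda^{-2}$.

Fix $b\notin\mathcal B$, and let $\bar E=I-E$ for its cell. The three conditions fail and $\Gamma\succeq\Lambda^{-1}D_b$, so
$$\Gamma\succeq\mu\bar E,\qquad\|\bar EJQ_\alpha\bar E\|_F^2+\sigma^2|\alpha|^2\ge\tfrac12\|\alpha\|_{\mathcal L}^2,\qquad l^\top\Gamma l\ge\Lambda^{-C}|l|^2\quad(l\in\mathcal L).\tag{3}$$

*Step 3 (a nondegenerate map).* Put $\tilde Q_\alpha=Q_\alpha-(I-J)Q_\alpha(I-J)$. Then $J\tilde Q_\alpha=JQ_\alpha$ and $\|\tilde Q_\alpha\|_F^2\le2\|\alpha\|_{\mathcal L}^2$. With $v=\Gamma^{1/2}\xi$, define
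$$F(\xi,\zeta)=\Bigl((I-J)v,\ \bigl(v^\top\tilde Q_{\alpha^k}v+\sigma\,\alpha^k\cdot\zeta\bigr)_{k\le K}\Bigr)\in\mathcal L\times\mathbb R^K.$$
Define $G$ in the same way from $\Gamma'$. The noisy values of the $P_k$ are a fixed function of $F$ under $\Gamma$, and the same function of $G$ under $\Gamma'$.

For $(l,y)\in\mathcal L\times\mathbb R^K$, put $\alpha=\sum_ky_k\alpha^k$ and
$$\varrho^2:=|DF^\top(l,y)|^2=|\Gamma^{1/2}(l+2\tilde Q_\alpha v)|^2+\sigma^2|\alpha|^2.$$
Apply $\Gamma\succeq\mu\bar E$, then project with $J$, which commutes with $\bar E$ and annihilates $l$. This gives
$$\varrho^2\ge\mu\bigl(|\bar EJQ_\alpha v|^2+\sigma^2|\alpha|^2\bigr).$$
By (3), the bracket has expectation at least $\mu|y|^2/2$.

The matrices $B_k=\bar EJQ_{\alpha^k}\Gamma^{1/2}$ satisfy $\|B_k\|_F\le1$ and, by (2), $\|B_k\|^2\le\tau$. So each inner product $B_k\xi\cdot B_{k'}\xi$ has variance at most $2\tau$. Apply (F1) with $t=2\Lambda$ and a union bound. Outside an event of probability $e^{-\Lambda}$, the Gram matrix of the vectors $B_k\xi$ is within $8\Lambda^2\sqrt\tau\le\mu/4$ of its mean in operator norm, and $\sum_k|\tilde Q_{\alpha^k}v|^2\le\Lambda^4$.

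On this event, for all $(l,y)$,
$$\varrho\ge\mu|y|/2,\qquad\varrho\ge\Lambda^{-C}|l|-2\Lambda^2|y|.$$
Together these give $s(F)\ge\Lambda^{-C}$.

*Step 4 (conclusion).* We have $\mathbb E\|DF\|_F^2\le\dim\mathcal L+8K$. Put $\delta=\|\Gamma-\Gamma'\|_F\le1$. By (F2), the linear part of $F-G$ has second moment at most $\delta\dim\mathcal L$. Each quadratic coordinate of $F-G$ has mean at most $\sqrt2\,\delta$ in absolute value and, by (F2), variance at most $C\delta$. Thus $\mathbb E|F-G|^2\le\Lambda^C\delta$. Apply Lemma 7 with $L$ a large power of $\Lambda$, and choose $C_1$ accordingly. ∎

## Appendix B. Proof of Theorem 2(i) and Proposition 4

### B.1 Reduction to a scalar polynomial

Put $x=z+z^{-1}\in[-2,2]$ and $o(z)=(1-z/2)^{n-2r}$. For $a\in[0,1]$ write
$$\theta_a(z):=(1-az+z^2)^r\,o(z)=1+\sum_{j=1}^dz^{q(j-1)}\theta_{a,j}(z),$$
where each $\theta_{a,j}$ has degree at most $q$ and vanishes at 0. On the circle, $|\theta_a|^2=(x-a)^{2r}|o|^2$. Define
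$$\Theta_a=I+e_1(\theta_{a,1},\dots,\theta_{a,d})-z^q\sum_{j=2}^de_je_{j-1}^\top.$$

Let $(u,u_\perp)=\operatorname{diag}(1,z^q,\dots,z^{q(d-1)})\,O$, where $O$ is a real orthogonal matrix with first column $d^{-1/2}(1,\dots,1)^\top$. Then $\Theta_au=d^{-1/2}\theta_ae_1$, and a column operation shows that $\det\Theta_a=\theta_a$.

For a real polynomial $F(x)$ of degree at most $2r$, nonnegative on $[-2,2]$, put
$$g^F:=\Theta_a\Theta_a^*+\frac{|o|^2}{d}\bigl(F-(x-a)^{2r}\bigr)e_1e_1^\top=U\operatorname{diag}(F,I_{d-1})\,U^*,\tag{4}$$
where $U=(d^{-1/2}o\,e_1,\ \Theta_au_\perp)$. Taking $F=(x-a)^{2r}$ shows that $|\det U|=|o|$. So $U$ and $U^{-1}$ are bounded on the circle.

The density $g^F$ has degree at most $n$, which may exceed $q$. The next lemma corrects this with a small relative error.

**Lemma 8 (Realization).** Suppose $F>0$ and $|F-(x-a)^{2r}|\le\eta\le c$ on $[-2,2]$. Then some $f\in\mathcal V$ with $\Phi=I$ satisfies $(1-C\eta)f\preceq g^F\preceq(1+C\eta)f$.

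*Proof.* The matrix Fejér–Riesz theorem (Hannan, 1970) gives $g^F=\Psi\Psi^*$. Here $\Psi$ is a real polynomial of degree at most $n$, invertible on the closed disc, with $\Psi(0)$ positive definite.

We claim that $\Psi-\Theta_a\to0$ as $\eta\to0$, uniformly in $a$. Consider a subsequence along which $a$ and $\Psi$ converge. In the limit, $\Psi\Psi^*=\Theta_a\Theta_a^*$, and $\Psi$ is invertible in the open disc by Hurwitz's theorem. Then $\Theta_a^{-1}\Psi$ is rational, unitary on the circle, and analytic with analytic inverse in the disc. It is therefore a constant unitary matrix. Being positive semidefinite at 0, it equals $I$.

Next we use stability of divisors (cf. Gohberg et al., 1982). The coefficient of $z^q$ in $\Theta_a$ is invertible, since $\deg\theta_a=qd$. Consider the map $(\Theta,\Xi)\mapsto\Theta\Xi$, where $\Theta$ has degree $q$ and that same leading coefficient, and $\deg\Xi\le n-q$. Its derivative at $(\Theta_a,I)$ is $\dot\Theta+\Theta_a\dot\Xi$, which is bijective by polynomial division. The inverse function theorem gives $\Psi=\Theta\Xi$ with $(\Theta,\Xi)$ close to $(\Theta_a,I)$, uniformly in $a$.

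Write $\Xi\Xi^*=\sum_jH_jz^j$ and $\Theta=\sum_j\Theta^{(j)}z^j$. For $j\ge1$, the coefficient of $z^{q+j}$ in $g^F$ is $O(\eta)$ by (4). It also equals $\Theta^{(q)}H_j\Theta^{(0)\top}$ plus terms linear in the $H_{j'}$ with $j'>j$. Downward induction gives $H_j=O(\eta)$ for all $j\ne0$.

Since $H_0$ is close to $I$, the density $f=\Theta H_0\Theta^*$ satisfies the stated inequalities. After normalizing $\Theta(0)$ to $I$, it belongs to $\mathcal V$. ∎

We need two more observations. First, suppose two spectral densities agree within factors $1\pm C\eta$. Then so do the covariance matrices of $Z_{1:T}$, and by Pinsker's inequality the two laws are within $C\eta\sqrt T$ in total variation.

Second, let $f_1,f_2\in\mathcal V$ have $\Phi=I$ and $f_2\preceq3f_1$. Put $V=\Sigma_1^{-1/2}\Theta_1^{-1}\Theta_2\Sigma_2^{1/2}$, formed from their parameters. The triangle inequality in the norm weighted by $f_2$ shows that every $\hat A$ satisfies
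$$\mathcal E(\hat A,f_1)+\mathcal E(\hat A,f_2)\ge\tfrac16\,\mathcal E(\Theta_1^{-1},f_2)\ge c\,\|V-V(0)\|_2^2.\tag{5}$$
If the laws of the answers under $f_1$ and $f_2$ are within $1/2$ in total variation, the worst-case risk is at least a quarter of the right side. Taking $\Theta_1=I$ and $\Theta_2=(1-cT^{-1/2}z)I$ gives the baseline bound $c/T$.

### B.2 A nested family of root clusters

Let $(j_i)$ attain the maximum $\beta=\beta_r(R)$ in (1). Put $k_i=j_i+\dots+j_R$. Put $h_i=2j_i+1$ for $i<R$, and $h_R=2j_R$. Let $\Lambda=\lceil100(M+\log T)\rceil$ and $C_2=C_1+2$. Define
$$w_1=1,\qquad w_{i+1}=\Lambda^{-C_2}\,w_i\,(Tw_i)^{-1/(2h_i)},\qquad\epsilon=w_{R+1}.$$
Since $1-1/(2h_i)\le1-1/(4r)$, summing a geometric series in the exponent gives
$$Tw_i\ge\Lambda^{-4rC_2}\,T^\beta\qquad(i\le R+1).\tag{6}$$
If the right side is below 1, the baseline bound proves the theorem. So assume $Tw_i\ge1$ for all $i$. It remains to show that the risk is at least $c\epsilon$.

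For $1\le l\le k$, subtract from $y^{2k}$ its Taylor polynomial of degree $2l-1$ at a point $t>0$. By the integral form of the remainder, the result is $(y-t)^{2l}\,\Omega_{k,l}(y,t)$, where
$$\Omega_{k,l}(y,t)=2l\binom{2k}{2l}\int_0^1(1-s)^{2l-1}\bigl(t+s(y-t)\bigr)^{2k-2l}\,ds\asymp(|y|+t)^{2k-2l}.$$
The last relation holds because the form is homogeneous and positive away from the origin. The subtracted polynomial is at most $Ct^{2k-2l+1}(|y|+t)^{2l-1}$ in absolute value.

Given $b_1,\dots,b_R\in[0,1]$, put $a_1=b_1$ and $a_i=a_{i-1}+(1+b_i)w_i$ for $i\ge2$. All $a_i$ lie in $[0,3/2]$. Define
$$G_1=1,\qquad G_{i+1}=G_i\,\Omega_{k_i,k_{i+1}}(x-a_i,\ a_{i+1}-a_i),\qquad F_i=G_i\,(x-a_i)^{2k_i}.$$
Let $F_{R+1}$ denote either of the two polynomials
$$F^{(\upsilon)}=G_R\bigl((x-a_R)^{2k_R}+\upsilon\,\epsilon^{2k_R}\bigr),\qquad\upsilon\in\{1,2\}.$$
We always use (4) with $a=a_1$. Fewer than $r$ of the factors $\Omega$ differ from 1, so $G_i\le C$ and $F^{(\upsilon)}\ge c\epsilon^{2r}$.

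Put $\bar F_1=1$ and $\bar F_i=G_{i-1}(|x-a_{i-1}|+w_i)^{2k_{i-1}}$ for $i\ge2$. Then $\bar F_i$ does not depend on $b_i$, and $\bar F_i\asymp G_i(|x-a_i|+w_i)^{2k_i}$. Hence, for $i\le R$,
$$\frac{F_i}{\bar F_i}\asymp\min\Bigl(1,\frac{|x-a_i|}{w_i}\Bigr)^{2k_i},\qquad\frac{|F_{i+1}-F_i|}{\bar F_i}\le C\Bigl(\frac{w_{i+1}}{|x-a_i|+w_i}\Bigr)^{h_i}.\tag{7}$$
As $h_i\le2k_i$, we also have $|F_{i+1}-F_i|\le Cw_{i+1}^{h_i}\le C\Lambda^{-C_2}T^{-1/2}$. Summing over $i\le R\le\Lambda$ gives
$$|F^{(\upsilon)}-(x-a_1)^{2r}|\le\eta:=C\Lambda^{-1}T^{-1/2}.\tag{8}$$

### B.3 The answers do not separate the last two models

Fix an $(R,M)$-procedure. It has at most $2^M$ transcripts. Discard constant queries. Shift and rescale the others, with their intervals, to the form $Z^\top QZ+l^\top Z$ with $\|Q\|_F^2+|l|^2=1$.

*Step 1 (adding noise).* Add independent $N(0,\sigma^2)$ noise to every value before rounding, with $\sigma=e^{-\Lambda^2}$. Under $F^{(\upsilon)}$ the data covariance is at least $cT^{-2r}I$, so each query has variance at least $T^{-C}$. The whole decision tree contains at most $M4^M$ thresholds. By (F3), the noise changes the transcript with probability at most $CM4^MT^C\sigma^{1/2}\le0.01$. We now study the noisy procedure.

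*Step 2 (coordinates).* A process with density $g^F$, observed on $1,\dots,T$, is the restriction of a periodic Gaussian process of period $T+n$. Its covariance is block circulant, and the Fourier blocks are the values of $g^F$ at the $(T+n)$th roots of unity. We regard the queries as functions of this longer vector and identify circulant matrices with their symbols.

At stage $i=1$, write $Z=Cv$ and take $Y=xI$. Here $g^{F_1}\succeq c\det(g^{F_1})I\succeq c(x-a_1)^{2r}I$.

At stage $i\ge2$, write
$$Z=U\operatorname{diag}\bigl((C\bar F_i)^{1/2},I_{d-1}\bigr)v,\qquad Y=\Bigl(\frac{x-a_{i-1}}{w_i}-1\Bigr)I.$$

In both cases the change of variables is real and bounded, and neither it nor $Y$ depends on $b_i$. Let $\Gamma$ and $\Gamma'$ be the covariances of $v$ under $F_i$ and $F_{i+1}$. By the bound just given for $i=1$, and by (7) for $i\ge2$, we have $\Lambda^{-1}D_{b_i}\preceq\Gamma\preceq I$.

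For $w\ge1/T$, at most $CTw$ Fourier frequencies have $|x-a_i|\le w$. Summing the square of the second bound in (7) over dyadic distances gives
$$\|\Gamma-\Gamma'\|_F^2\le C\,Tw_i\,(w_{i+1}/w_i)^{2h_i}\le C\Lambda^{-2C_2}\le\Lambda^{-2C_1}.$$
So Proposition 5 applies at every stage, to any fixed list of at most $M$ queries.

*Step 3 (choosing the locations).* Let $t_i$ be the transcript of the first $i$ passes. We choose $b_1,\dots,b_R$ in turn so that, for every admissible choice of $F_{i+1}$,
$$\mathrm{TV}\bigl(\operatorname{law}_{F_i}(t_i),\ \operatorname{law}_{F_{i+1}}(t_i)\bigr)\le3i/\Lambda.\tag{9}$$

Suppose $b_1,\dots,b_{i-1}$ have been chosen. Each value of $t_{i-1}$ determines all the queries in the first $i$ passes. It therefore determines an exceptional set $\mathcal B(t_{i-1})$ in the coordinates of stage $i$.

For $i=1$, choose $b_1$ outside the single exceptional set. For $i\ge2$, averaging over $[0,1]$ gives a $b_i$ for which the event $\{b_i\in\mathcal B(t_{i-1})\}$ has probability at most $1/\Lambda$ under $F_{i-1}$. By (9) for $i-1$, its probability under $F_i$ is at most $(3i-2)/\Lambda$.

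Now fix a value $t$ of $t_i$ outside this event. Its probability is the probability that one fixed list of noisy queries falls in one fixed box. Proposition 5 gives
$$\mathbb P_{F_i}(t_i=t)-\mathbb P_{F_{i+1}}(t_i=t)\le\Lambda^{-1}\,\mathbb P_{F_i}(t_i=t)+2e^{-\Lambda}.$$
Sum the positive parts over all transcripts. The total variation is at most $(3i-2)/\Lambda+1/\Lambda+2^{M+1}e^{-\Lambda}$, which proves (9).

### B.4 The two models need different forecasts

By (8) and Lemma 8, there are $f_1,f_2\in\mathcal V$ within factors $1\pm C\eta$ of $g^{F^{(1)}}$ and $g^{F^{(2)}}$. The laws of the original, noiseless transcript under $f_1$ and $f_2$ differ in total variation by at most
$$6R/\Lambda+0.02+C/\Lambda\le1/2.$$

We have $f_2\preceq3f_1$. By (4), the function $V$ in (5) satisfies
$$\|V\|_F^2=\operatorname{tr}(f_1^{-1}f_2)=d+\psi+O(\eta),\qquad\psi=\frac{\epsilon^{2k_R}}{(x-a_R)^{2k_R}+\epsilon^{2k_R}}.$$
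Now $\psi\ge1/2$ where $|x-a_R|\le\epsilon$, and $\psi\le1/5$ where $|x-a_R|\ge2\epsilon$. Both sets have measure at least $c\epsilon$. On one of them, $\|V\|_F$ differs from the constant $\|V(0)\|_F$ by at least $c$. Hence $\|V-V(0)\|_2^2\ge c\epsilon$. Together with (5) and (6), this proves Theorem 2(i). ∎

### B.5 Proof of Proposition 4

Take $R=1$, $\epsilon=C\delta$ and $\upsilon=\Lambda^{-C_2}T^{-1/2}\epsilon^{-2r}\le1$. Compare
$$F=(x-a)^{2r}+\epsilon^{2r}\quad\text{and}\quad F'=F+\upsilon\epsilon^{2r}.$$
By (4), $g^F$ and $g^{F'}$ have degree at most $q$. They are bounded and dominate $\Theta_a\Theta_a^*$, so their innovation covariances are at least $I$ and both lie in $\mathcal V$.

The zeros of $F$ and $F'$ have $|\operatorname{Im}x|\ge\epsilon/r$. So all moving-average roots have modulus at least $1+c\epsilon\ge1+\delta$.

Steps 1–3 of Section B.3, with $i=1$, give an $a$ for which the two transcripts are within $1/2$ in total variation. Here $\|V\|_F^2=d+\upsilon\psi$ exactly. The risk is therefore at least $c\upsilon^2\epsilon=c\Lambda^{-2C_2}\epsilon^{1-4r}/T$. ∎

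## Appendix C. Proof of Theorem 2(ii)

Put $\ell_0=8\log^2T/T$ and $\alpha(\ell)=\log T/\sqrt{T\ell}$. By Assumption 1(ii), $|\det\Phi|\asymp1$ on the circle for every model in $\mathcal V$.

### C.1 Preliminaries

We regularize a moving-average polynomial with rank-one factors of Blaschke–Potapov type.

**Lemma 9 (Moving the roots).** Let $\Theta$ be a complex matrix polynomial of degree at most $q$, with $\Theta(0)=I$ and $\det\Theta=\prod_{i=1}^n(1-\mu_iz)$, where $|\mu_i|<1$. For $0<s\le1$ there is a polynomial $\Theta^{[s]}$ of the same kind, with each $\mu_i$ replaced by $(1-s)\mu_i$ and $\|\Theta^{[s]}\|_\infty\le C\|\Theta\|_\infty$. On the circle, $V=(\Theta^{[s]})^{-1}\Theta$ satisfies
$$\|V\|_\infty\le2^n,\qquad\|V-I\|_2\le2^n\sqrt s,\qquad\|V(z)^{-1}\|\le\prod_i\Bigl(1+\frac s{|1-\mu_iz|}\Bigr).$$

*Proof.* Treat each nonzero $\mu=\mu_i$ in turn. Let $v$ be a unit null vector of the current polynomial at $1/\mu$, and multiply on the right by
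$$I+\frac{s\mu z}{1-\mu z}\,vv^*.$$
The product is a polynomial of degree at most $q$, whose coefficients have grown by at most a constant factor. The factor has determinant $(1-(1-s)\mu z)/(1-\mu z)$ and inverse
$$I-\frac{s\mu z}{1-(1-s)\mu z}\,vv^*.$$
The last fraction has supremum at most 1 and squared $L^2$ norm at most $s$. Multiplying the factors and telescoping gives the bounds. ∎

Fix a large integer $D$ depending on $(d,p,q)$, and put $\nu=2D$. A *probe* is a point $\lambda=(1-\ell)e^{-i\omega_0}$. Its *centre* $\omega_0$ is a multiple of $\pi/T$, and its *scale* $\ell$ is a power of two in $[\ell_0/2,1]$. Put
$$\phi_\lambda(z)=\frac{(1-|\lambda|^2)^{1/2}}{(1-\lambda z)^{\nu+1}},\qquad\zeta=\frac{z-\bar\lambda}{1-\lambda z},\qquad G_\lambda(f)[v]=\int|\phi_\lambda|^2\,vfv^*,$$
where $v$ ranges over complex row polynomials of degree at most $\nu$.

The empirical version $\hat G_\lambda[v]$ is the average of $|v(B)\phi_\lambda(B)Z_t|^2$ over $T/2<t\le T$, with $\phi_\lambda$ truncated at lag $T/3$. This Hermitian form is specified by a bounded number of real quadratic statistics. We clip each at $\pm T^C$ and round it to a multiple of $T^{-3}$, so a probe costs $C\log T$ bits.

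Call $g\in\mathcal V$ *consistent* with a probe if $|\hat G_\lambda[v]-G_\lambda(g)[v]|\le\alpha(\ell)\,G_\lambda(g)[v]$ for all $v$. Since $\alpha(\ell)\le1/2$, two consistent models satisfy
$$|G_\lambda(g)[v]-G_\lambda(g')[v]|\le4\alpha(\ell)\,G_\lambda(g)[v].\tag{10}$$

**Lemma 10 (Concentration).** With probability at least $1-T^{-2n-1}$, the true model is consistent with every possible probe.

*Proof.* First ignore truncation and rounding. The scalar process $v(B)\phi_\lambda(B)Z_t$ has spectral density $h=|\phi_\lambda|^2vfv^*$. Up to constant factors, $h=|P/(1-\lambda z)^{\nu+1}|^2$ for a polynomial $P$ of bounded degree.

These quotients lie in the span of boundedly many orthonormal functions, namely $(1-|\lambda|^2)^{1/2}\zeta^j/(1-\lambda z)$ for $j\le\nu$ and $\zeta^{\nu+1}z^j$. Each is bounded by $(2/\ell)^{1/2}$. Hence $\|h\|_\infty\le C\ell^{-1}\int h$.

A nonnegative Gaussian quadratic form with mean $m$ and largest eigenvalue $\sigma$ deviates from $m$ by more than $2\sqrt{m\sigma t}+2\sigma t$ with probability at most $2e^{-t}$ (Laurent and Massart, 2000, Lemma 1). Taking $t=C\log T$ bounds the relative error of $\hat G_\lambda[v]$ by $C(\log T/(T\ell))^{1/2}\le\alpha(\ell)/4$. Take a union bound over a $1/4$-net of the unit sphere of $G_\lambda(f)$ and over the $O(T\log T)$ probes. This gives relative error at most $\alpha(\ell)/2$ for all $v$ and $\lambda$.

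Finally, $f\succeq c|\det\Theta|^2I$, and the first $\nu+1$ Taylor coefficients of $1/\det\Theta$ are bounded. So $G_\lambda(f)[v]\ge c\ell\|v\|_2^2$. The discarded tail of $\phi_\lambda$ has total size at most $T^Ce^{-c\log^2T}$. Truncation and rounding therefore add relative error below $\alpha(\ell)/2$, outside an event whose probability is smaller than any power of $T$. ∎

**Lemma 11 (Pointwise comparison).** Let $g,g'\in\mathcal V$ be consistent with all probes centred at $\omega_0$, and let $(\Phi,\Theta,\Sigma)$ be the parameters of $g$. Let $\ell\in[\ell_0,1]$ and $|\omega-\omega_0|\le L\ell$. Let $\tilde\Theta$ be $\Theta^{[\ell]}$, or $(\Theta^{[s]})^{[\ell]}$ for some $s$, and put $W=\tilde\Theta^{-1}\Phi$. Then at $z_0=e^{i\omega}$,
$$\|W(g-g')W^*\|\le C_L\,\alpha(\ell),$$
where $C_L$ may also depend on $L$.

*Proof.* Use the probe with centre $\omega_0$ and scale in $(\ell/2,\ell]$. Put
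$$\tilde\theta=\det\tilde\Theta,\qquad X=\det\Phi\,\det\Phi'\,\operatorname{adj}(\tilde\Theta)\,\Phi,\qquad H=X(g-g')X^*.$$
Then $H$ is a Laurent polynomial. We choose $D$ so that $\tilde\theta$, $X$ and $H$ have degree at most $D$. By Lemma 9, $XgX^*\preceq C|\tilde\theta|^2I$.

Every factor $1-\tilde\mu z$ of $\tilde\theta$ has modulus at least $\ell$ on the circle. So $|\tilde\theta(z)|\le|\tilde\theta(z_0)|(1+|z-z_0|/\ell)^n$. Also $\ell+|z-z_0|\le C_L|1-\lambda z|$. Therefore
$$S:=\sup_{|z|=1}\frac{|\tilde\theta(z)|^2}{|1-\lambda z|^{2D}}\le C_L\,\ell^{-2D}|\tilde\theta(z_0)|^2.$$

Apply (10) with $v=uX$ and $\deg u\le D$, and change variables to $\zeta$. The weight $(1-|\lambda|^2)/|1-\lambda z|^2$ makes $\zeta$ uniform on the circle. The function $u^\circ=u/(1-\lambda z)^D$ is an arbitrary row polynomial of degree at most $D$ in $\zeta$. The function $H^\circ=H/|1-\lambda z|^{2D}$ is a Laurent polynomial of degree at most $D$ in $\zeta$. We obtain
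$$\Bigl|\int u^\circ H^\circ u^{\circ*}\Bigr|\le C\alpha(\ell)\,S\int|u^\circ|^2.$$
This bounds a Hermitian block Toeplitz matrix that contains every coefficient of $H^\circ$. So $\|H^\circ\|_\infty\le C\alpha(\ell)S$. Since $|1-\lambda z_0|\le(L+1)\ell$, we get $\|H(z_0)\|\le C_L\alpha(\ell)|\tilde\theta(z_0)|^2$, which is the claim. ∎

### C.2 The procedure

Put $\gamma=(C\log T)^{4r}\,T^{-1+\beta_r(R)}$ with $C$ large, so that $2\ell_0\le\gamma<1$.

1. The first pass uses all probes with centres $0$ and $\pi$.
2. After pass $i$, choose any $\hat f_i\in\mathcal V$ consistent with all probes used so far. If there is none, output $\hat A=I$.
3. Put $\hat F_i=\det\hat f_i$. Its derivatives in $\omega$ of orders $1,3,\dots,2r-1$ are rational functions of $z$. For each one that is not identically zero, take the arguments of its zeros in $\mathbb C\setminus\{0\}$, rounded to multiples of $\pi/T$. Pass $i+1$ uses all probes with these centres.
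4. After pass $R$, let $(\Phi,\Theta,\Sigma)$ be the parameters of $g:=\hat f_R$. Form $\hat A=(\Theta^{[\gamma]})^{-1}\Phi$ and output the real parts of its coefficients.

Each pass has a bounded number of centres, so it costs at most $C\log^2T$ bits. Taking real parts cannot increase the loss, and the loss is always at most $C\gamma^{-2n}\le CT^{2n}$. By Lemma 10, we may therefore assume that the true model $f$ is consistent with every probe. The rest of the argument is deterministic.

### C.3 The centres approach the roots

Fix $\omega$. Write $F=\det g$ as a function of frequency, $\det\Theta=\prod_l(1-\mu_lz)$ and $\rho_l=|1-\mu_le^{i\omega}|$.

We use the following Markov inequality. If $H$ is the determinant of a density in $\mathcal V$, or a difference of two such determinants, then
$$s^j|H^{(j)}(\omega)|\le C\sup_{|y-\omega|\le s}|H(y)|\qquad(0<s\le1,\ j\le2n+2).\tag{11}$$
Indeed, $H$ is a trigonometric polynomial of bounded degree, divided by a function that is bounded below and has bounded derivatives. Apply Lagrange interpolation to the numerator at equally spaced points of the arc, and then Leibniz's rule.

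*Step 1 (local multiplicity).* For $0<s\le1$, put
$$\bar F(s)=\max_{0\le k\le n}s^{2k}|F^{(2k)}(\omega)|,$$
and let $k(s)$ be the largest maximizer. Then $k(s)$ is nondecreasing, and
$$\bar F(s')\ge(s'/s)^{2k(s)}\bar F(s),\qquad\bar F(s)\asymp\sup_{|y-\omega|\le s}F(y)\asymp\prod_l(s+\rho_l)^2.\tag{12}$$

The first inequality follows from the definition. The last equivalence holds because the arc contains a point where every $|1-\mu_lz|$ is at least $cs$. For the middle one, (11) gives the upper bound on $\bar F$. Conversely, since $F\ge0$, Taylor's theorem gives, for $|y|\le s$,
$$F(\omega+y)\le F(\omega+y)+F(\omega-y)\le C\bar F(s)+Cs^{2n+2}.$$
The supremum of $F$ is at least $cs^{2n}$, so the last term can be absorbed for small $s$. Larger $s$ follow by monotonicity.

By conjugate symmetry, at least $n-r$ of the $\rho_l$ are at least $|\sin\omega|$. So $\bar F(L_0s)\le CL_0^{2r}\bar F(s)$ whenever $L_0\ge1$ and $L_0s\le|\sin\omega|$. Comparing with (12) for a large constant $L_0$ gives
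$$k(s)\le r\qquad\text{for }s\le|\sin\omega|/L_0.\tag{13}$$

*Step 2 (one refinement).* Suppose a centre from the first $i<R$ passes lies within $L\ell$ of $\omega$, where $\ell\in[\ell_0,1]$. Apply Lemma 11 to $g$ and $\hat f_i$ on the arc $|y-\omega|\le\ell$, with $\tilde\Theta=\Theta^{[\ell]}$. The matrix $WgW^*$ is bounded, so taking determinants gives $|F-\hat F_i|\le C_L\alpha(\ell)\bar F(\ell)$ on that arc.

Let $s\in[\ell_0,\ell]$ and suppose $1\le k:=k(s)\le r$. By (11) and (12), for $j\in\{2k-1,2k\}$,
$$s^j\,|F^{(j)}(\omega)-\hat F_i^{(j)}(\omega)|\le C_L\,\alpha(\ell)\,(s/\ell)^{2k-1-2k(\ell)}\,\bar F(s).$$
Suppose further that, with this constant $C_L$,
$$(s/\ell)^{2(k(\ell)-k(s))+1}>2C_L\,\alpha(\ell).\tag{14}$$
Then
$$s^{2k}|\hat F_i^{(2k)}(\omega)|\ge\bar F(s)/2,\qquad s^{2k-1}|\hat F_i^{(2k-1)}(\omega)|\le C\bar F(s).$$
So either $\hat F_i^{(2k-1)}$ vanishes at $\omega$, or its logarithmic derivative there has modulus at least $c/s$. This function is rational of bounded degree, with poles away from the circle. Hence it has a zero within $Cs$ of $e^{i\omega}$, or else $s\ge c$.

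In every case, a centre from the first $i+1$ passes lies within $L_1s$ of $\omega$, where $L_1$ does not depend on $L$. We fix $L=2\max(L_0,L_1)$.

*Step 3 (iteration).* Put $\ell_1=\max(\ell_0,|\sin\omega|/L_0)$. Given $\ell_i$, let $\ell_{i+1}$ be the first $s$ in the sequence $\ell_i,\ell_i/2,\ell_i/4,\dots$ for which one of the following holds:

(a) $k(s)=0$;

(b) $s<2\ell_0$;

(c) inequality (14) fails with $\ell=\ell_i$.

By induction, a centre from the first $i$ passes lies within $L\ell_i$ of $\omega$. This holds for $i=1$. If $\ell_{i+1}=\ell_i$ there is nothing to prove. Otherwise Step 2 applies with $s=2\ell_{i+1}$, by (13).

Suppose neither (a) nor (b) holds at $\ell_R$. Then every step ended through (c). Put $j_i=k(\ell_i)-k(\ell_{i+1})$ for $i<R$, and $j_R=k(\ell_R)\ge1$. By (13), $\sum_ij_i\le r$. Condition (c) gives
$$T\ell_{i+1}\le C\log T\,(T\ell_i)^{1-1/(4j_i+2)}.$$
All the exponents are at most $1-1/(4r)$, and the product in (1) increases with each $j_i$. Iterating gives $\log T\,(T\ell_R)^{1-1/(4j_R)}\le T\gamma$. Consequently
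$$\alpha(\ell_R)\,\ell_R^{2j_R}\le\gamma^{2j_R}.\tag{15}$$

### C.4 The forecast error

Put $s=s(\omega)=\max\bigl(\gamma,\min(1,\rho_1,\dots,\rho_n)\bigr)$ and $e(\omega)=\|\hat A(g-f)\hat A^*\|$. Note that $|1-(1-\gamma)\mu_le^{i\omega}|\asymp\gamma+\rho_l\asymp s+\rho_l$.

Let $\ell=\max(s,\ell_R)$. Apply Lemma 11 to $g$ and $f$ with $\tilde\Theta=(\Theta^{[\gamma]})^{[\ell]}$, and then the last bound of Lemma 9. This gives
$$e(\omega)\le C\alpha(\ell)\,\bar F(\ell)/\bar F(s).$$

If (a) holds at $\ell_R$, then $\bar F(\ell_R)=F(\omega)\asymp\prod_l\rho_l^2$, so $\ell_R\le Cs$ by (12). The same bound holds under (b). Whenever $\ell_R\le Cs$, we get $e(\omega)\le C\alpha(s)$. In the remaining case, (12) and (15) give
$$e(\omega)\le C\alpha(\ell_R)(\ell_R/s)^{2j_R}\le C(\gamma/s)^2.$$
The set $\{\omega:s(\omega)\le t\}$ has measure at most $Ct$. Therefore
$$\int e^2\le C\int\Bigl(\frac{\log^2T}{Ts}+\frac{\gamma^4}{s^4}\Bigr)\le C\Bigl(\frac{\log^3T}T+\gamma\Bigr)\le C\gamma.\tag{16}$$

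Let $(\Phi_0,\Theta_0,\Sigma_0)$ be the true parameters, and put
$$\Psi=\Sigma^{-1/2}\hat A\,\Phi_0^{-1}\Theta_0\Sigma_0^{1/2},\qquad h=\Psi\Psi^*.$$
Lemma 9 gives $\|\hat Ag\hat A^*-\Sigma\|_2^2\le C\gamma$. With (16), this yields $\|h-I\|_2^2\le C\gamma$.

The function $\Psi$ is analytic and invertible on the closed disc, so $\int\log\det h=\log\det(\Psi(0)\Psi(0)^*)$. Using $\operatorname{tr}X\ge d+\log\det X$ for $X\succ0$, we obtain
$$\mathcal E(\hat A,f)\le\kappa\,\|\Psi-\Psi(0)\|_2^2\le\kappa\int(\operatorname{tr}h-d-\log\det h).$$

Where $\|h-I\|_F\le1/2$, the integrand is at most $\|h-I\|_F^2$. The complementary set has measure at most $C\gamma$. On it, $\operatorname{tr}h-d\le C\|h-I\|_F^2$ and $-\log\det h\le C-2\log|\det\Theta_0|$.

For each linear factor $1-\mu z$ of $\det\Theta_0$, the integral of $\log^+(1/|1-\mu z|)$ over a set of measure at most $C\gamma$ is at most $C\gamma\log T$. Hence $\mathcal E(\hat A,f)\le C\gamma\log T$, which proves Theorem 2(ii). ∎
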